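# Stochastic Shortest Path Problems Under Weak Conditions: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-state stochastic shortest path problems that have a proper policy and a real-valued optimal cost function. Under an additional compactness and continuity condition, Bertsekas and Yu showed that the optimal cost over proper policies solves Bellman's equation and attracts value iteration from above. Their proof applies the theorem of Bertsekas and Tsitsiklis to a family of perturbed problems and then passes to the limit. We give a short proof from first principles that uses a single decreasing sequence of vectors. It rests on two facts about the Bellman mapping $T$: a vector $J$ with $TJ<J$ bounds the cost of some proper policy from above, and this strict inequality is preserved when $J$ is replaced by the average of $J$ and $TJ$. The compactness and continuity condition turns out to be unnecessary.

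## 1. INTRODUCTION

In a stochastic shortest path (SSP) problem, a controlled Markov chain moves among the states $1,\ldots,n$ until it enters a cost-free and absorbing termination state $t$. At state $x$ we choose a control $u$ from a nonempty set $U(x)$, pay a real cost $g(x,u)$ of either sign, and move to state $y$ with probability $p_{xy}(u)$. We place no other restriction on $U(x)$, $g$, or $p$.

When there are cycles of zero cost, the optimal cost function $J^*$ may differ from the best cost $\hat J$ achievable by policies that terminate, and Bellman's equation may have many solutions. The main theorem of Bertsekas and Yu ([BeY16], Prop. 2.2) says that $\hat J$ is a solution, that no other solution lies above it, and that value iteration (VI) converges to it from above. It also characterizes the terminating policies that attain $\hat J$.

The purpose of this paper is to give a simpler proof of that theorem. The rest of this section fixes notation and reviews earlier work. The proof occupies Props. 2.1 and 2.2, and invokes no result from the references. In Section 2.2 we also recover the policy iteration (PI) theorem of [BeY16].

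### 1.1. Notation and Terminology

Cost functions are vectors indexed by $1,\ldots,n$. Inequalities, infima, and limits are componentwise. In particular, *$J<J'$ means that $J(x)<J'(x)$ for every $x$*. We write $e$ for the vector of ones and $\|\cdot\|$ for the sup-norm on $\Re^n$.

A (stationary) policy $\mu$ selects a control $\mu(x)\in U(x)$ at each state. Let $g_\mu$ be the vector with components $g(x,\mu(x))$, and let $P_\mu$ be the $n\times n$ substochastic matrix with entries $p_{xy}(\mu(x))$. For $J\in\Re^n$, define

$$T_\mu J=g_\mu+P_\mu J,\qquad (TJ)(x)=\inf_{u\in U(x)}\Big[g(x,u)+\sum_{y=1}^n p_{xy}(u)J(y)\Big].$$

Both mappings are monotone, and $TJ=\inf_\mu T_\mu J$. *Bellman's equation* is $J=TJ$.

The $N$-stage cost and the total cost of a possibly nonstationary policy $\pi=\{\mu_0,\mu_1,\ldots\}$ are

$$J_{\pi,N}=T_{\mu_0}\cdots T_{\mu_{N-1}}0,\qquad J_\pi=\limsup_{N\to\infty}J_{\pi,N}.$$

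For $\pi=\{\mu,\mu,\ldots\}$ we write $J_{\mu,N}$ and $J_\mu$. Thus

$$T_\mu^NJ=J_{\mu,N}+P_\mu^NJ,\qquad J_{\mu,N}=\sum_{k=0}^{N-1}P_\mu^kg_\mu. \tag{1.1}$$

A policy $\mu$ is *proper* if it terminates with probability one from every state, i.e., if $P_\mu^ke\to0$. This is equivalent to the condition $\|P_\mu^ne\|<1$ used in [BeY16]. Indeed, if $t$ is reachable from a state, it is reachable in at most $n$ transitions, while $\|P_\mu^ne\|<1$ implies that $P_\mu^k\to0$ geometrically. Hence, by Eq. (1.1), a proper policy has a real-valued cost function and satisfies

$$T_\mu^kJ\to J_\mu,\qquad \forall\ J\in\Re^n. \tag{1.2}$$

In particular, $J_\mu$ is then the unique fixed point of $T_\mu$. The two optimal cost functions of interest are

$$J^*=\inf_\pi J_\pi,\qquad \hat J=\inf_{\mu:\,\text{proper}}J_\mu,$$

and clearly $J^*\le\hat J$. We work under the following assumptions.

**Weak SSP Conditions:**

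(a) Some policy is proper.

(b) $J^*$ is real-valued.

Under these conditions, *$T$ is a continuous mapping of $\Re^n$ into $\Re^n$*. To see this, let $\mu$ be proper. For every policy $\nu$, the vector $T_\nu J_\mu$ is the cost of $\{\nu,\mu,\mu,\ldots\}$, so $J^*\le TJ_\mu\le J_\mu$. Moreover, $TJ\le TJ'+\|J-J'\|e$ for all $J,J'\in\Re^n$, since this holds for every $T_\nu$. Thus $T$, being finite at $J_\mu$, is finite everywhere and nonexpansive.

### 1.2. Background and Motivation

The classical SSP theorem is due to Bertsekas and Tsitsiklis [BeT91]. It assumes that some policy is proper and that every improper policy has cost $+\infty$ from some state. It also assumes a *compactness and continuity condition*: each $U(x)$ is a compact metric space, on which $p_{xy}(\cdot)$ is continuous and $g(x,\cdot)$ is lower semicontinuous. Its proof solves Bellman's equation by running PI, extracting a limit policy by compactness, and showing that this policy is proper.

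The proof in [BeY16] is built on that theorem. It adds $\delta>0$ to the one-stage costs, checks that the classical assumptions then hold, and obtains an optimal proper policy for each $\delta$. It then shows that the perturbed optimal costs converge to $\hat J$ as $\delta\downarrow0$, and passes to the limit in Bellman's equation.

Later treatments in abstract dynamic programming obtain the fixed point property through perturbations or through hypotheses on PI; see [Ber17] and [Ber22]. Perturbations are also used in [Ber18], for infinite state spaces and nonnegative costs. Guillot and Stauffer [GuS20] give a different analysis, based on linear programming and flow decomposition, which requires finite control sets. Peng, Stachurski, and Yang [PSY26] construct a fixed point by monotone iteration, but they assume that every $T_\mu$ is globally stable, which on $\Re^n$ means that every policy is proper.

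Our approach is suggested by the following instance of Example 1.1 of [BeY16].

**Example 1.1 (A Cycle of Zero Cost)**

Let $n=1$. We may stay at state 1 at no cost, or terminate at cost $b>0$. Then

$$TJ=\min\{J,b\},\qquad J^*=0,\qquad \hat J=b.$$

The inequality $TJ\le J$ holds for all $J$, so it tells us nothing about $\hat J$. The strict inequality $TJ<J$ holds exactly when $J>\hat J$, and for such $J$ the minimizing control terminates.

A full VI step from $J>b$ lands on $b$, where strictness is lost and the two controls are tied. A half step lands on $(J+b)/2$, where the inequality is still strict. Repeated half steps converge to $\hat J$ without ever meeting a tie.

We will show that half steps work in general. The ingredients have the following antecedents.

- Under the classical assumptions, $T_\mu J\le J$ implies that $\mu$ is proper ([BeT91]; see also [Han11], Theorem 2, where this is applied to VI). Our Prop. 2.1 combines this criterion with the observation of [BeY16] that a positive margin in the costs exposes improper policies when $J^*$ is finite.
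- The derivation of uniqueness, VI convergence, and the optimality condition from the fixed point property follows [BeY16].
- Averaging a mapping with the identity is the iteration of Krasnosel'skii [Kra55] and Mann [Man53]. It is a familiar device in average cost problems; see [Sch71] and [LeR25].

What is new, to our knowledge, is the use of averaging to preserve a strict Bellman inequality. This step replaces both the theorem of [BeT91] and the limit over perturbed problems.

## 2. FINITE OPTIMAL COST CASE - AN AVERAGING APPROACH

We first show that a strict Bellman inequality forces termination.

**Proposition 2.1:** Let the weak SSP conditions hold, and let $J\in\Re^n$.

(a) If a policy $\mu$ satisfies $T_\mu J<J$, then $\mu$ is proper and $J_\mu\le J$.

(b) If $TJ<J$, then $\hat J\le J$.

**Proof:** (a) Choose $\delta>0$ with $J-T_\mu J\ge\delta e$. For all $k\ge 0$,

$$T_\mu^kJ-T_\mu^{k+1}J=P_\mu^k(J-T_\mu J)\ge\delta P_\mu^ke.$$

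Summing over $k<N$ and using Eq. (1.1), we obtain

$$J_{\mu,N}+P_\mu^NJ+\delta\sum_{k=0}^{N-1}P_\mu^ke\le J. \tag{2.1}$$

The vectors $P_\mu^NJ$ are bounded. If the nonnegative series $\sum_k(P_\mu^ke)(x)$ diverged for some $x$, Eq. (2.1) would give $J_\mu(x)=-\infty$, contrary to the finiteness of $J^*(x)$. Hence $P_\mu^ke\to0$, so $\mu$ is proper. Letting $N\to\infty$ in Eq. (2.1) gives $J_\mu\le J$.

(b) By the definition of the infimum, we can choose $\mu(x)$ at each state $x$ so that $(T_\mu J)(x)<J(x)$. By part (a), $\mu$ is proper and $\hat J\le J_\mu\le J$. **Q.E.D.**

### 2.1. Convergence of Value Iteration

The next proposition is Prop. 2.2 of [BeY16], with the compactness and continuity condition removed from its hypotheses.

**Proposition 2.2:** Let the weak SSP conditions hold. Then:

(a) $\hat J$ is a fixed point of $T$, and it is the only one in $\{J\in\Re^n\mid J\ge\hat J\}$.

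(b) If $J\in\Re^n$ and $J\ge\hat J$, then $T^kJ\to\hat J$.

(c) A proper policy $\mu$ satisfies $J_\mu=\hat J$ if and only if $T_\mu\hat J=T\hat J$.

**Proof:** (a), (b) Take any $V_0\in\Re^n$ with $TV_0<V_0$. One exists: if $\nu$ is proper, then $V_0=\sum_{k\ge0}P_\nu^k(g_\nu+e)$ satisfies $TV_0\le T_\nu V_0=V_0-e$. Define

$$V_{k+1}=\tfrac12\,(V_k+TV_k),\qquad k=0,1,\ldots. \tag{2.2}$$

If $TV_k<V_k$, then $TV_k<V_{k+1}<V_k$, and the monotonicity of $T$ gives

$$TV_{k+1}\le TV_k<V_{k+1}.$$

By induction, $\{V_k\}$ is decreasing and $TV_k<V_k$ for all $k$. Proposition 2.1(b) yields $V_k\ge\hat J\ge J^*$, so $V_k$ converges to some $V\in\Re^n$ with $V\ge\hat J$. Since $T$ is continuous, Eq. (2.2) shows that $V=TV$.

For every $J\in\Re^n$ with $J\ge V$ and every proper $\mu$, monotonicity and Eq. (1.2) give

$$V=T^kV\le T^kJ\le T_\mu^kJ\to J_\mu.$$

Letting $k\to\infty$ and then taking the infimum over proper $\mu$, we obtain

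$$\hat J\le V\le\liminf_{k\to\infty}T^kJ\le\limsup_{k\to\infty}T^kJ\le\hat J.$$

Thus $\hat J$ equals the fixed point $V$, and part (b) holds. If $J\ge\hat J$ is any fixed point in $\Re^n$, then $J=T^kJ\to\hat J$, which completes part (a).

(c) Since $J_\mu$ is the unique fixed point of $T_\mu$, we have $J_\mu=\hat J$ if and only if $T_\mu\hat J=\hat J$. By part (a), $\hat J=T\hat J$. **Q.E.D.**

### 2.2. Proper Policies and Policy Iteration

The proof of the main theorem is now complete. We add two consequences concerning the computation of policies. The first is that iteration (2.2) itself produces asymptotically optimal proper policies, with no need for a tie-breaking rule.

**Proposition 2.3:** Let the weak SSP conditions hold, and let $\{V_k\}$ be generated by Eq. (2.2) from some $V_0\in\Re^n$ with $TV_0<V_0$. For each $k$, let $\mu^k$ be any policy with $T_{\mu^k}V_k<V_k$. (Such policies exist, and include every policy with $T_{\mu^k}V_k=TV_k$.) Then each $\mu^k$ is proper and $J_{\mu^k}\to\hat J$. If the sets $U(x)$ are finite, then $J_{\mu^k}=\hat J$ for all large $k$.

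**Proof:** The preceding proof shows that $TV_k<V_k$ and $V_k\downarrow\hat J$. By Prop. 2.1(a), $\mu^k$ is proper and $\hat J\le J_{\mu^k}\le V_k$. If the sets $U(x)$ are finite, the convergent sequence $\{J_{\mu^k}\}$ takes finitely many values, so it is eventually constant. **Q.E.D.**

The second consequence is the convergence of the perturbed PI algorithm of [BeY16], Prop. 2.6. We follow the argument given there, which can now rest on Props. 2.1 and 2.2. The algorithm uses a positive sequence $\delta_k\downarrow0$ and starts from a proper policy $\mu^0$. Given a proper $\mu^k$, it determines $W_k\in\Re^n$ and then $\mu^{k+1}$ from

$$W_k=T_{\mu^k}W_k+\delta_ke,\qquad T_{\mu^{k+1}}W_k=TW_k. \tag{2.3}$$

**Proposition 2.4:** Let the weak SSP conditions hold, and suppose that the infimum defining $TJ$ is attained for all $J\in\Re^n$, as it is under the compactness and continuity condition. Then the policies generated by Eq. (2.3) are proper, and $J_{\mu^k}\to\hat J$.

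**Proof:** Suppose that $\mu^k$ is proper. Then $I-P_{\mu^k}$ is invertible, so $W_k$ is well defined, and Prop. 2.1(a) gives $\hat J\le J_{\mu^k}\le W_k$. The monotone mapping $FJ=T_{\mu^{k+1}}J+\delta_{k+1}e$ satisfies

$$FW_k=TW_k+\delta_{k+1}e\le T_{\mu^k}W_k+\delta_ke=W_k.$$

Hence $\mu^{k+1}$ is proper, again by Prop. 2.1(a). The sequence $\{F^mW_k\}_{m\ge 0}$ is nonincreasing, and it converges to $W_{k+1}$ because $F^mW_k-W_{k+1}=P_{\mu^{k+1}}^m(W_k-W_{k+1})$. Therefore

$$\hat J\le W_{k+1}\le TW_k+\delta_{k+1}e\le W_k.$$

It follows that $W_k$ converges to a fixed point of $T$ lying above $\hat J$, which equals $\hat J$ by Prop. 2.2(a). Since $\hat J\le J_{\mu^k}\le W_k$, the result follows. **Q.E.D.**

## 3. CONCLUDING REMARKS

The difficulty in the theorem is to produce a fixed point of $T$ that lies above $\hat J$. The proof of [BeY16] does so by finding an optimal policy for each of infinitely many auxiliary problems, and compactness enters through the existence of those policies. The proof given here never needs an optimal policy, or even a minimizing control. It needs only controls that satisfy a strict inequality, and the definition of the infimum supplies them.

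The proof also yields a description of $\hat J$ that does not mention policies. Proposition 2.1(b) and the convergence $V_k\downarrow\hat J$ show that

$$\hat J=\inf\{J\in\Re^n\mid TJ<J\}.$$

This resembles Tarski's formula [Tar55] for the least fixed point of a monotone mapping on a complete lattice. Here the strict inequality selects the greatest real-valued fixed point instead, since any such fixed point $J$ satisfies $J\le T_\mu^kJ\to J_\mu$ for every proper $\mu$.
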